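# Tight analyses for all iterates and all averages of non-smooth stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider stochastic gradient descent with step sizes $1/t$ on a Lipschitz, strongly convex function that need not be differentiable. Harvey, Liaw, Plan and Randhawa proved that the $T$th iterate has error $O(\log(T)\log(1/\delta)/T)$ with probability $1-\delta$. We prove the bound $10\log(110\,m_T/\delta)/T$, where the sequence $m$ depends on the instance but satisfies $m_1+\dots+m_T\le T$ for all $T$. Hence, on any fixed instance, the factor $\log T$ is *absent at most stopping times*. Conversely, every such sequence $m$ is attained, up to constants, by one instance at all times simultaneously.

We also determine, up to universal constants, the worst-case error of *every* convex combination of the iterates at *every* confidence level. For weights of entropy $H$ on the last half of the run, it is $\Theta((\log T-H+\log(1/\delta))/T)$ whenever $1\le\log(1/\delta)\le T$.

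The results on individual iterates, and on the expected error of averages, have analogues for Lipschitz convex functions with step sizes $1/\sqrt t$.

## 1 Introduction

Stochastic gradient descent (SGD) minimizes a convex function by stepping against noisy subgradients [18]. On a non-smooth function its error can rise as well as fall, so the choice of output matters. For strongly convex functions, the optimal expected error $O(1/T)$ is achieved by averaging the last half of the iterates [17], or by giving iterate $t$ a weight proportional to $t$ [15].

Shamir [19] asked whether the final iterate is equally good. Shamir and Zhang [20] bounded its expected error by $O(\log(T)/T)$. Harvey, Liaw, Plan and Randhawa [10] then proved that, with probability $1-\delta$,
$$f(x_T)-f(x^*)=O\big(\log(T)\log(1/\delta)/T\big).\tag{1}$$
For each $T$, they also built a function on which every average of the last $k$ iterates has error $\Omega(\log(T/k)/T)$, even without noise. For suffix averaging they proved the bound $O(\log(1/\delta)/T)$, which also holds for linear weights [11].

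Later work has taken several directions. Liu and Zhou [16] extended bounds of the form (1) to general domains and geometries, and Eldowa and Paudice [7] treated heavier-tailed noise. Step sizes tuned to a known $T$ remove the logarithm [12, 23]. Kornowski and Shamir [14] and de Feo [6] showed that no predetermined schedule removes it for all $T$, in the Lipschitz and strongly convex cases respectively. The effect of the dimension under constant step sizes is studied in [1, 2, 4].

These last-iterate rates fix $T$ first and then take the worst instance. A user of SGD has one instance and many possible stopping times. At how many of those times can the error be large? The closest result we know is a remark in [10]. It sketches, for any $g(T)=o(\log(T)/T)$, a single function whose error exceeds $g(T)$ along a very sparse sequence of times.

We answer this question up to constants. The normalized errors $t\,(f(x_t)-f(x^*))$ have a bounded exponential moment *on average over $t$*, and nothing else limits their size. The upper bound implies (1) under a weaker noise assumption. It also shows that most iterates are as good as the suffix average, with high probability. (The density question in [14] is different, because there the instance may change with $T$.)

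The same tools give one formula for the error of an arbitrary averaging scheme. The strongly convex upper and lower bounds of [10, 11] are special cases, up to constants. The formula shows, for example, that averaging $k$ checkpoints from the last half of the run costs a factor $\log(T/k)$ however they are spaced.

## 2 Preliminaries

Let $\mathcal X$ be a closed convex subset of a Euclidean space or of $\ell_2$, and let $f:\mathcal X\to\mathbb R$ be convex and 1-Lipschitz. Starting from $x_1\in\mathcal X$, SGD computes
$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_t\hat g_t),\qquad \hat g_t=g_t-\hat z_t\qquad(t\ge1),$$
where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. Let $\mathcal F_t$ describe the first $t$ steps. The subgradient $g_t\in\partial f(x_t)$ is $\mathcal F_{t-1}$-measurable and has norm at most 1. The noise satisfies
$$\mathbb E[\hat z_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\exp\|\hat z_t\|\mid\mathcal F_{t-1}]\le e.$$
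This allows sub-exponential noise, and includes the assumption $\|\hat z_t\|\le1$ of [10]. An *instance* consists of $\mathcal X$, $f$, $x_1$ and the oracle producing $\hat g_t$. We treat two cases together.

* **Strongly convex case.** $f-\frac12\|\cdot\|^2$ is convex, $\eta_t=1/t$, and we set $\mu=1$.
* **Lipschitz case.** $\mathcal X$ has diameter at most 1, $\eta_t=1/\sqrt t$, and we set $\mu=0$.

Other parameter values reduce to these by rescaling, as in [10]. Let $x^*$ be a minimizer and write $\Delta(x)=f(x)-f(x^*)$. In the strongly convex case, $\frac12\|x-x^*\|^2\le\Delta(x)\le\|x-x^*\|$. So $\Delta\le2$ in both cases.

We write $[T]=\{1,\dots,T\}$, $r_+=\max\{r,0\}$ and $\log^+r=\log\max\{r,1\}$. For a sequence $a$, let $a(S)=\sum_{t\in S}a_t$. A *weight vector* $\pi$ is a finitely supported probability distribution on the positive integers, and $\bar x_\pi=\sum_t\pi_tx_t$. A nonnegative sequence $m$ is **admissible** if
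$$m_1+\dots+m_n\le n\qquad\text{for every }n\ge1.$$

## 3 Our Contributions

Each statement holds in both cases unless it says otherwise.

### 3.1 High probability upper bounds

**Theorem 3.1.** For every instance and every $T$,
$$\frac1T\sum_{t=1}^T\mathbb E\exp\Big(\frac{\Delta(x_t)}{10\,\eta_t}\Big)\le110.$$
Consequently, every instance has an admissible sequence $m$ such that, for each $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Delta(x_T)\le10\,\eta_T\log(110\,m_T/\delta).$$

The crude estimate $m_T\le T$ already replaces the product in (1) by a sum. The main content of the theorem is that $m_T$ can rarely be large.

**Corollary 3.2.** Fix an instance.

1. *Most stopping times.* For every $\varepsilon\in(0,1)$ there is a deterministic set $S$, with $|S\cap[n]|\le\varepsilon n$ for all $n$, that has the following property. For each $T\notin S$ and each $\delta$, with probability at least $1-\delta$,
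$$\Delta(x_T)\le10\,\eta_T\log\big(110/(\varepsilon\delta)\big).$$
2. *Random stopping.* Let $\tau\in[T]$ be independent of the run, with $\max_t\Pr[\tau=t]\le1/k$. Then $\Delta(x_\tau)\le10\,\eta_\tau\log(110\,T/(k\delta))$ with probability at least $1-\delta$.
3. *A single run.* With probability at least $1-\delta$, simultaneously for all $k\in[T]$, fewer than $k$ indices $t\in[T]$ have $\Delta(x_t)>10\,\eta_t\log(110\,T/(k\delta))$.

For the first part, take $S=\{t:m_t>1/\varepsilon\}$. The other two follow from the first display of Theorem 3.1 and Markov's inequality.

### 3.2 Lower bounds

Every admissible sequence occurs. Let $c_0=1/60000$; we have not optimized constants.

**Theorem 3.3.** Let $m$ be admissible and $T\in\mathbb N\cup\{\infty\}$. There is a noiseless instance in $\mathbb R^{2T+1}$ (in $\ell_2$ if $T=\infty$) such that, for *every* weight vector $\pi$ on $[T]$,
$$\Delta(\bar x_\pi)\ge c_0\sum_t\pi_t\,\eta_t\,(1+\log^+m_t).$$
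In particular, $\Delta(x_t)\ge c_0\eta_t(1+\log^+m_t)$ for all $t\in[T]$. The function is differentiable at these iterates, so the choice of subgradients plays no role.

**Theorem 3.4.** For the same $m$ and $T$, there is an instance with one more dimension and $\|\hat z_t\|\le1$ such that, for every $t\in[T]$ and $\delta\in[e^{-1/\eta_t},1)$, with probability greater than $\delta$,
$$\Delta(x_t)\ge\tfrac{c_0}{2}\,\eta_t\big(1+\log^+m_t+\log(1/\delta)\big).$$

At $\delta=e^{-1/\eta_t}$ this bound is already of constant order, matching $\Delta\le2$. So Theorem 3.1 is tight for each sequence $m$, at all times and confidence levels. We obtain a characterization of the possible error curves.

**Corollary 3.5.** For a nonnegative sequence $(u_t)_{t\ge1}$, the following are equivalent.

1. For some instance and some $c>0$, $\mathbb E\Delta(x_t)\ge c\,\eta_tu_t$ for all $t$.
2. The same holds for some noiseless instance.
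3. For some $c>0$, $\sup_T\frac1T\sum_{t\le T}e^{cu_t}<\infty$.

For example, one strongly convex function can have error $\Omega(\log(t)/t)$ at all times in a set $S$ if and only if $|S\cap[T]|=O(T^{1-\varepsilon})$ for some $\varepsilon>0$. The perfect squares qualify and the primes do not.

### 3.3 High probability bounds for weighted averaging

Let $B_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. Given a weight vector $\pi$, put $a_t=\pi_t\eta_t$, and put $\bar a_t=a(B_j)/2^j$ for $t\in B_j$. Define
$$\mathrm{Ent}(\pi)=\sum_{t:\,a_t>0}a_t\Big(1+\log\frac{a_t}{\bar a_t}\Big),\qquad \mathrm{Dev}(\pi,\delta)=\max_{n\ge1}\ \min\Big\{1,\frac{\log(1/\delta)}n\Big\}\,\pi([n]).$$
Relative entropy is nonnegative, so block $B_j$ contributes at least $a(B_j)$ to $\mathrm{Ent}(\pi)$. In particular $\mathrm{Ent}(\pi)\ge\sum_ta_t$.

Let $\mathrm{Err}(\pi,\delta)$ be the least $r$ such that $\Pr[\Delta(\bar x_\pi)>r]\le\delta$ on every instance.

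**Theorem 3.6.** For every weight vector $\pi$, the supremum of $\mathbb E\Delta(\bar x_\pi)$ over all instances is $\Theta(\mathrm{Ent}(\pi))$. In the strongly convex case, for every $\delta\in(0,1)$,
$$\mathrm{Err}(\pi,\delta)=\Theta\big(\mathrm{Ent}(\pi)+\mathrm{Dev}(\pi,\delta)\big).$$
The constants are universal. The lower bounds use finite-dimensional instances with $\|\hat z_t\|\le1$.

The table evaluates this formula in the strongly convex case, for $L=\log(1/\delta)\in[1,T]$. The calculations are in Appendix D.

| Output | Order of $\mathrm{Err}(\pi,\delta)$ |
|---|---|
| Final iterate, or uniform average of all $T$ iterates | $(\log T+L)/T$ |
| Uniform average of *any* $k$ iterates from $[T/2,T]$ | $(\log(T/k)+L)/T$ |
| Any weights on $[T/2,T]$ with Shannon entropy $H$ | $(\log T-H+L)/T$ |
| Weights proportional to $t$ on $[T]$ | $L/T$ |

Appendix D also treats exponential moving averages, $\pi_t\propto e^{rt/T}$ with $1\le r\le T$. They are never optimal: the best $r$ gives worst-case expected error $\Theta(\log\log\log(T)/T)$.

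In the Lipschitz case, we do not determine the dependence on $\delta$ for general weights.

## 4 Techniques

**Individual iterates.** The analyses in [10, 20] compare $x_T$ with earlier iterates, using coefficients that depend on $T$. We use one potential for all stopping times. It is built from the squared distances between $x_t$ and the sublevel sets of $f$.

For a given level, the squared distance drifts down in proportion to the excess of $f(x_t)$ over that level. It can grow only when the iterate is above the level or within one step of it. So the total excess over a level is controlled by the time spent above a slightly lower level. This forces exponential decay, as in the John–Nirenberg inequality [13]. No martingale concentration inequality is needed.

Distances to sublevel sets were used for restart schemes by Yang and Lin [22], and on the real line in [2]. Deriving exponential tails from drift is classical in queueing theory [3, 8].

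**Averaging.** The potential contracts on a logarithmic scale across each block $B_j$. This bounds a joint moment generating function of the blocks, in the spirit of the recursive bounds of [10].

**Deterministic lower bound.** The maximum of linear functions in [10] makes the error climb to one peak. We need it to climb and descend repeatedly, at nested scales. As in performance estimation [21], we specify the instance through a Gram matrix. Roughly, the inner product of subgradient $i$ with rescaled iterate $j$ is the *minimum of the target curve between times $i$ and $j$*.

We first raise the target curve to a regular majorant, a step suggested by the Coifman–Rochberg theorem on logarithms of maximal functions [5]. The Hardy–Littlewood inequality then shows that the matrix is positive semidefinite. Finally, an extra coordinate records the target value. The error is therefore bounded below by a linear function, so the bound survives averaging.

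## 5 Lower bound on error of all iterates

We prove Theorem 3.3 for finite $T$. The case $T=\infty$ is in Appendix B.

### 5.1 Regularizing the target

For $\phi\in\mathbb R^{T+1}$, let $\phi[i,j]=\phi[j,i]$ be the minimum of $\phi_t$ over the indices $t$ between $i$ and $j$, inclusive. Call $\phi$ *regular* if, for every $k$,
$$S_k^+:=\sum_{i>k}\big(\phi[k+1,i]-\phi_k\big)_+\le1\qquad\text{and}\qquad S_k^-:=\sum_{i<k}\big(\phi[i,k-1]-\phi_k\big)_+\le1.$$

**Lemma 5.1.** If $m$ is admissible, there is a regular $\phi\ge0$ with $\phi_1=0$ and $1+\phi_t\ge\frac12(1+\log^+m_t)$ for all $t\in[T+1]$.

*Proof.* Put $u_t=\frac12\log\frac{1+m_t}2$, so that $\sum_{t\le n}e^{2u_t}\le n$. The regular sequences $\phi\ge u$ form a closed set, which contains all large constant sequences. Choose one that minimizes $\sum_t\phi_t$.

Lowering $\phi_k$ changes $S_k^\pm$ continuously and does not increase $S_j^\pm$ for $j\ne k$. So minimality forces $\phi_k=u_k$ or $\max\{S_k^+,S_k^-\}=1$. In either event,
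$$e^{2\phi_k}\le e^{2u_k}+e^{2\phi_k}(S_k^++S_k^-).\tag{2}$$

Let $n$ be the largest index with $\phi[1,n]=\phi_1$. For $k\le n$, the terms of $S_k^+$ with $i>n$ vanish. The $i$th term of $S_k^+$ equals $\phi[k+1,i]-\phi[k,i]$, and $\phi[k,i]=\phi_k$ whenever this term is nonzero. Hence, for each $i\le n$,
$$\sum_{k<i}e^{2\phi_k}\big(\phi[k+1,i]-\phi_k\big)_+\le\sum_{k<i}\int_{\phi[k,i]}^{\phi[k+1,i]}e^{2s}\,ds=\tfrac12\big(e^{2\phi_i}-e^{2\phi_1}\big).$$
In the same way, since $\phi[i,n]\ge\phi_1$,
$$\sum_{i<k\le n}e^{2\phi_k}\big(\phi[i,k-1]-\phi_k\big)_+\le\tfrac12\big(e^{2\phi_i}-e^{2\phi_1}\big).$$
Summing (2) over $k\le n$ now gives
$$\sum_{k\le n}e^{2\phi_k}\le n+\sum_{i\le n}e^{2\phi_i}-ne^{2\phi_1}.$$
Thus $\phi_1\le0$.

Finally, replace each $\phi_t$ by its positive part. This preserves regularity, because $r\mapsto r_+$ is nondecreasing and 1-Lipschitz. The lower bound on $\phi_t$ follows from $u_t\ge\frac12\log^+m_t-\frac12$. ∎

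### 5.2 The Gram matrix

**Lemma 5.2.** Let $\phi\ge0$ be regular with $\phi_1=0$. Then
$$|\phi_{t+1}-\phi_t|\le1,\qquad\sum_i\phi[i,t]\le t-1,\qquad\phi_t^2\le2(t-1).\tag{3}$$
Moreover, there are $w_1,\dots,w_{T+1}\in\mathbb R^T$ such that, for all indices in range,
$$\|w_i-w_{i+1}\|^2\le8,\qquad\big|\langle w_i-w_{i+1},w_j\rangle-\phi[i,j]\big|\le7,\qquad|\langle w_i,w_j\rangle|\le8(i-1).\tag{4}$$

*Proof.* Define $P_{ik}=\phi[i,k]-\phi[i,k+1]$ for $i\in[T+1]$ and $k\in[T]$.

* If $\phi_k\le\phi_{k+1}$, column $k$ is supported on $i>k$, and its absolute values are the terms of $S_k^+$.
* Otherwise, column $k$ is supported on $i\le k$, and its entries are the terms of $S_{k+1}^-$.

In both cases $\sum_i|P_{ik}|\le1$. On the supporting side, $|P_{ik}|$ starts at $|\phi_{k+1}-\phi_k|$ and is nonincreasing as $i$ moves away from $k$.

This gives the first bound in (3). The second follows by telescoping from $\phi[i,1]=0$. For the third, note that $\phi_t\le t-1$ and $\phi[t-r,t]\ge(\phi_t-r)_+$ for $0\le r<t$. Therefore
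$$\phi_t^2/2\le\sum_{r\ge0}(\phi_t-r)_+\le\sum_i\phi[i,t]\le t-1.$$

By the shape of the columns and summation by parts, $|(P^{\mathsf T}v)_k|\le\max\{v_k^+,v_k^-\}$ for every vector $v$. Here $v^\pm$ are the one-sided maximal functions of Theorem A.1. That theorem gives the operator norm bound $\|P\|\le\sqrt8<3$.

Delete the last row of $P$. Then $\Gamma=6I+P+P^{\mathsf T}$ is positive semidefinite, so it is the Gram matrix of some $b_1,\dots,b_T\in\mathbb R^T$. Put $w_j=-\sum_{k<j}b_k$. Then $w_i-w_{i+1}=b_i$ and $\|b_i\|^2=\Gamma_{ii}\le8$. Also,
$$\langle b_i,w_j\rangle=-6\cdot\mathbf 1\{i<j\}-\sum_{k<j}P_{ik}-\sum_{k<j}P_{ki}.$$
The middle term telescopes to $\phi[i,j]$, and the last has absolute value at most 1. This proves the second bound in (4). Summing it gives
$$|\langle w_i,w_j\rangle|\le\sum_{k<i}\big(7+\phi[k,j]\big)\le7(i-1)+\sum_k\phi[k,\min\{i,j\}]\le8(i-1).\qquad∎$$

### 5.3 The function and its iterates

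Take $\phi$ from Lemma 5.1 and $w_t$ from Lemma 5.2, and let $\psi=1+\phi$. By (3) and Cauchy–Schwarz, $\psi_t\le t$ and $\psi_t^2\le3t$. Let $q_2,\dots,q_{T+1}$ be an orthonormal basis of $\mathbb R^T$, and set $q_1=-q_2$. Put
$$\alpha_t=1-\mu\eta_t,\qquad\rho_t=\eta_{t+1}/\eta_t,\qquad\epsilon=1/100.$$
In both cases, $0\le1-\alpha_t\le1/t$ and $0\le1-\rho_t\le1/(t+1)$. Define
$$W_t=(w_t,\ 11q_t,\ \psi_t/3)\in\mathbb R^{2T+1},\qquad H_t=\alpha_tW_t-\rho_tW_{t+1},\qquad\gamma_t=\frac{\alpha_t\psi_t-\rho_t\psi_{t+1}}9.$$
Note that
$$9|\gamma_t|\le|\psi_t-\psi_{t+1}|+\frac{\psi_t}t+\frac{\psi_{t+1}}{t+1}\le3.$$

Let $\mathcal X$ be the ball of radius $1/4$ about the origin. Let $\ell_0(x)$ be $\epsilon$ times the last coordinate of $x$, and define
$$\ell_i(x)=\epsilon\langle H_i,x\rangle-\epsilon^2\eta_i\big(\tfrac12+\gamma_i\big)\psi_i\quad(i\in[T]),\qquad f(x)=\max_{0\le i\le T}\ell_i(x)+\frac\mu2\|x\|^2.$$

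By (4),
$$\|\alpha_tw_t-\rho_tw_{t+1}\|\le\sqrt8+\frac{\sqrt{8(t-1)}}t+\frac{\sqrt{8t}}{t+1}\le2\sqrt8.$$
Hence $\|H_t\|^2\le32+22^2+1<23^2$, and $f$ is $\frac12$-Lipschitz on $\mathcal X$. The function $f-\frac\mu2\|\cdot\|^2$ is convex. The constant terms of $\ell_1,\dots,\ell_T$ are negative, so $f(x^*)\le f(0)=0$.

**Explicit description of iterates.** Let $p_t=\epsilon\eta_tW_t$. We have $\|W_t\|^2\le8(t-1)+121+t/3\le122t$ and $\eta_t\le1/\sqrt t$. So every $p_t$ lies in the interior of $\mathcal X$.

**Claim 5.3.** For $j\in[T]$ and $i\in\{0,\dots,T\}\setminus\{j\}$, we have $\ell_j(p_j)\ge\ell_i(p_j)+10\,\epsilon^2\eta_j$.

*Proof.* Write $\Lambda_{ij}=\ell_i(p_j)/(\epsilon^2\eta_j)$. Then $\Lambda_{0j}=\psi_j/3$. For $i\ge1$, we have
$$\alpha_iw_i-\rho_iw_{i+1}=(w_i-w_{i+1})-(1-\alpha_i)w_i+(1-\rho_i)w_{i+1}.$$
By (4), the inner product of this vector with $w_j$ is $\psi[i,j]+r_{ij}$, where $|r_{ij}|\le1+7+8+8=24$.

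Next let $\nu_{ij}=\langle\alpha_iq_i-\rho_iq_{i+1},q_j\rangle$. Then $\nu_{ii}\ge\frac12$, and $\nu_{ij}\le0$ for $j\ne i$. For $i\ge2$ this uses $\alpha_i\ge\frac12$. For $i=1$ it holds because $\alpha_1q_1-\rho_1q_2=(\alpha_1+\rho_1)q_1$ and $\rho_1\ge\frac12$. Altogether,
$$\Lambda_{ij}=\psi[i,j]+r_{ij}+121\nu_{ij}+\gamma_i\psi_j-\big(\tfrac12+\gamma_i\big)\psi_i\frac{\eta_i}{\eta_j}.$$
In particular, $\Lambda_{jj}\ge\psi_j/2+36$.

Now let $i\ge1$ and $i\ne j$. We check that $\psi_i\eta_i/\eta_j\ge\psi[i,j]-2$. This is clear if $i<j$. If $i>j$, then $\eta_i/\eta_j\ge j/i$, and (3) gives
$$\Big(1-\frac ji\Big)\psi[i,j]\le\frac{(i-j)+\sum_k\phi[k,i]}i\le2.$$
Since $|\gamma_i|\le\frac13$ and $\psi[i,j]\le\psi_j$, we conclude that
$$\Lambda_{ij}\le\big(\tfrac12-\gamma_i\big)\psi[i,j]+\gamma_i\psi_j+26\le\psi_j/2+26.\qquad∎$$

By the claim, $f$ is differentiable at $p_j$, with gradient $\epsilon H_j+\mu p_j$. Moreover,
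$$p_j-\eta_j(\epsilon H_j+\mu p_j)=\epsilon\eta_j(\alpha_jW_j-H_j)=p_{j+1}.$$
Starting from $x_1=p_1$, induction gives $x_t=p_t$ for all $t\in[T]$. Since $\ell_0$ is linear,
$$\Delta(\bar x_\pi)\ge\ell_0(\bar x_\pi)=\frac{\epsilon^2}3\sum_t\pi_t\eta_t\psi_t\ge c_0\sum_t\pi_t\eta_t(1+\log^+m_t).$$
This proves Theorem 3.3 for finite $T$.

## 6 Upper bound on error of all iterates

Throughout this section, write $U_t=\Delta(x_t)/\eta_t$, $G_t=\|\hat g_t\|$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Note that $U_t\le2/\eta_t$ and $\mathbb E_te^{G_t}\le e^2$.

### 6.1 Distances to sublevel sets

For $s>0$, let $d_s(x)$ be the distance from $x$ to the closed convex set $\mathcal X_s=\{y\in\mathcal X:\Delta(y)\le s\}$.

**Claim 6.1.** Let $x\in\mathcal X$ and $0<s\le s'$. Then
$$d_s(x)-d_{s'}(x)\le\begin{cases}\sqrt{2s'}-\sqrt{2s}&\text{(strongly convex case)},\\ 1-s/s'&\text{(Lipschitz case)}.\end{cases}$$

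*Proof.* Project $x$ onto $\mathcal X_{s'}$ and use the triangle inequality. This reduces the claim to bounding $d_s(x)$ when $s<\Delta\le s'$, where $\Delta=\Delta(x)$. Choose $y=(1-\theta)x+\theta x^*$ with $\theta\in(0,1)$ and $\Delta(y)=s$. Let $r=\|x-y\|=\theta\|x-x^*\|$, so that $d_s(x)\le r$.

In the Lipschitz case, $s\le(1-\theta)\Delta$, so $r\le\theta\le1-s/s'$.

In the strongly convex case, the AM–GM inequality gives
$$s\le(1-\theta)\Delta-\frac{(1-\theta)r^2}{2\theta}=\Delta+\frac{r^2}2-\Big(\theta\Delta+\frac{r^2}{2\theta}\Big)\le\frac12\big(\sqrt{2\Delta}-r\big)^2.$$
Since $r\le\|x-x^*\|\le\sqrt{2\Delta}$, we get $r\le\sqrt{2\Delta}-\sqrt{2s}$. ∎

Let $\omega_t=1/(t\eta_t^2)$. This equals $t$ in the strongly convex case and $1$ in the Lipschitz case. For $u\ge2$, define
$$D_1(u)=0,\qquad D_{t+1}(u)=\omega_t\,d_{u\eta_t}(x_{t+1})^2.$$

**Lemma 6.2.** For all $t\ge1$ and $u\ge2$,
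$$\mathbb E_tD_{t+1}(u)\le D_t(u)-\frac{(U_t-u)_+}t+\frac1t\,\mathbb E_t\big[G_t^2\,\mathbf 1\{U_t+G_t>u\}\big].\tag{5}$$
Also, $D_t(u)=0$ if $U_t\le u$, and $D_t(u)\le2(U_t-u)^2/U_t$ otherwise.

*Proof.* Put $s=u\eta_t$. First suppose $U_t\le u$. Then $x_t\in\mathcal X_s$, and $D_t(u)=0$ because the step sizes decrease. We have $\|x_{t+1}-x_t\|\le\eta_tG_t$, so $\Delta(x_{t+1})\le\eta_t(U_t+G_t)$. Hence
$$d_s(x_{t+1})\le\eta_tG_t\,\mathbf 1\{U_t+G_t>u\},$$
which gives (5).

Now suppose $U_t>u$. This forces $t\ge2$. Let $y$ be the projection of $x_t$ onto $\mathcal X_s$, and let $d=\|x_t-y\|$. Then $y$ is $\mathcal F_{t-1}$-measurable, and
$$\langle g_t,x_t-y\rangle\ge\eta_t(U_t-u)+\mu d^2/2.$$
Projection onto $\mathcal X$ is nonexpansive, so
$$\mathbb E_t\,d_s(x_{t+1})^2\le\mathbb E_t\|x_t-\eta_t\hat g_t-y\|^2\le(1-\mu\eta_t)d^2-2\eta_t^2(U_t-u)+\eta_t^2\,\mathbb E_tG_t^2.$$
Multiply by $\omega_t$ and use $(1-\mu\eta_t)\omega_t=\omega_{t-1}$ to obtain
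$$\mathbb E_tD_{t+1}(u)\le\omega_{t-1}d^2-\frac{2(U_t-u)}t+\frac{\mathbb E_tG_t^2}t.$$

Let $d'=d_{u\eta_{t-1}}(x_t)$. Then $d'\le d$ and $D_t(u)=\omega_{t-1}d'^2$. Since $d^2-d'^2\le2d(d-d')$, inequality (5) will follow from
$$2\omega_{t-1}\,d\,(d-d')\le(U_t-u)/t.\tag{6}$$
Apply Claim 6.1 twice, with $s'=\Delta(x_t)$ and with $s'=u\eta_{t-1}$. In the strongly convex case this gives
$$d\le\sqrt{\frac2t}\big(\sqrt{U_t}-\sqrt u\big)\le\frac{U_t-u}{\sqrt{2tu}},\qquad d-d'\le\sqrt{\frac{2u}t}\Big(\sqrt{\frac t{t-1}}-1\Big)\le\frac{\sqrt{2u/t}}{2(t-1)}.$$
In the Lipschitz case it gives
$$d\le\frac{U_t-u}{U_t}\le\frac{U_t-u}2,\qquad d-d'\le1-\sqrt{1-1/t}\le\frac1t.$$
Multiplying proves (6) in both cases. The first bound on $d$ in each case also gives $D_t(u)\le\omega_td^2\le2(U_t-u)^2/U_t$. ∎

### 6.2 Combining the levels

Let $\lambda=1/10$, and define
$$M_t=\exp\big(\lambda(U_t-2)_+\big),\qquad Z_t=1+\frac{\lambda^2}4\int_2^\infty e^{\lambda(u-2)}D_t(u)\,du.$$
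Both are bounded and $\mathcal F_{t-1}$-measurable, and $Z_1=1$.

**Lemma 6.3 (Main technical lemma).** For every $t$, we have $1\le Z_t\le M_t$ and $Z_t\log Z_t\le M_t$. Moreover,
$$\mathbb E_tZ_{t+1}\le Z_t-\frac{M_t-6}{16t}.\tag{7}$$

*Proof.* Write $v=\log M_t$. If $v=0$, then $Z_t=1$. Otherwise, the last part of Lemma 6.2 gives
$$Z_t\le1+\frac{e^v-1-v-v^2/2}{\lambda U_t}\le\frac{e^v-1}v\le e^v,$$
where we used $\lambda U_t\ge v$. Thus $\log Z_t\le v$ and $Z_t\log Z_t\le e^v$.

For (7), integrate (5) against $\lambda^2e^{\lambda(u-2)}\,du$. We have
$$\lambda^2\int_2^\infty e^{\lambda(u-2)}(U_t-u)_+\,du=e^v-1-v,\qquad\lambda^2\int_2^\infty e^{\lambda(u-2)}\mathbf 1\{U_t+G_t>u\}\,du\le\lambda e^ve^{\lambda G_t}.$$
The inequality $G^2e^{-(1-\lambda)G}\le4e^{-2}(1-\lambda)^{-2}$ holds for all $G\ge0$. So
$$\lambda\,\mathbb E_t[G_t^2e^{\lambda G_t}]\le\frac{4\lambda}{(1-\lambda)^2}<\frac12.$$
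It follows that
$$\mathbb E_tZ_{t+1}\le Z_t-\frac1{4t}\Big(\frac{e^v}2-1-v\Big).$$
Finally, $e^v/4-1-v\ge-\log4>-3/2$, which yields (7). ∎

**Proof of Theorem 3.1.** Let $\zeta_t=\mathbb EZ_t$. By (7) and $M_t\ge Z_t$,
$$\zeta_{t+1}-6\le\Big(1-\frac1{16t}\Big)(\zeta_t-6).$$
Hence $1\le\zeta_t\le6$ for all $t$. Using (7) again,
$$\sum_{t=1}^T(\mathbb EM_t-6)\le16\sum_{t=1}^Tt(\zeta_t-\zeta_{t+1})=16\Big(\sum_{t=1}^T\zeta_t-T\zeta_{T+1}\Big)\le80T.$$
Therefore $\sum_{t\le T}\mathbb Ee^{U_t/10}\le86e^{1/5}T\le110T$. So the sequence $m_t=\mathbb Ee^{U_t/10}/110$ is admissible, and Markov's inequality gives the tail bound. ∎

### 6.3 Upper bound on error of weighted averaging

Let $A_j=2^{-j}\sum_{t\in B_j}M_t$.

**Lemma 6.4.** If $\theta_0,\dots,\theta_J\in[0,1/50]$, then $\mathbb E\prod_jA_j^{\theta_j}\le\exp\big(156\sum_j\theta_j\big)$.

*Proof.* Let $\mathcal G_j=\mathcal F_{2^j-1}$ and $Y_j=Z_{2^j}$. Then $A_j$ and $Y_{j+1}$ are $\mathcal G_{j+1}$-measurable. Sum (7) over $t\in B_j$, using $Y_{j+1}\ge1$ and $\sum_{t\in B_j}1/t\le1$. This gives
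$$\mathbb E[A_j\mid\mathcal G_j]\le32\,Y_j\le e^6Y_j.$$

For $t\ge2^j$, now write $\zeta_t=\mathbb E[Z_t\mid\mathcal G_j]\ge1$. By Lemma 6.3 and Jensen's inequality, $\mathbb E[M_t\mid\mathcal G_j]\ge\zeta_t\log\zeta_t$. So (7) gives
$$\zeta_{t+1}\le\zeta_t\Big(1-\frac{\log\zeta_t-6}{16t}\Big),\qquad\text{and hence}\qquad\log\zeta_{t+1}-6\le\Big(1-\frac1{16t}\Big)(\log\zeta_t-6).$$
We have $\prod_{t\in B_j}(1-\frac1{16t})\le2^{-1/16}\le\kappa:=24/25$ and $\log Y_j\ge0$. Therefore
$$\mathbb E[Y_{j+1}\mid\mathcal G_j]\le e^6Y_j^\kappa.$$

Set $\beta_{J+1}=0$ and $\beta_j=\theta_j+\kappa\beta_{j+1}$. Then $\beta_j\le1/2$ and $\sum_j\beta_j\le25\sum_j\theta_j$. Since $\theta_j+\beta_{j+1}\le1$, Hölder's inequality gives
$$\mathbb E\big[A_j^{\theta_j}Y_{j+1}^{\beta_{j+1}}\mid\mathcal G_j\big]\le e^{6(\theta_j+\beta_{j+1})}\,Y_j^{\beta_j}.$$
Apply this for $j=J,J-1,\dots,0$, and use $Y_0=1$. ∎

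**Proof of the upper bounds in Theorem 3.6.** By convexity, $\Delta(\bar x_\pi)\le\sum_t\pi_t\Delta(x_t)=\sum_ta_tU_t$. For a block with $a(B_j)>0$, concavity of the logarithm gives
$$\sum_{t\in B_j:\,a_t>0}a_t\log\frac{M_t\bar a_t}{a_t}\le a(B_j)\log A_j.$$
Let $\mathrm{Ent}_j$ be the contribution of $B_j$ to $\mathrm{Ent}=\mathrm{Ent}(\pi)$. Since $U_t\le2+10\log M_t$, we obtain
$$\sum_{t\in B_j}a_tU_t\le10\,\mathrm{Ent}_j+10\,a(B_j)\log A_j.\tag{8}$$
Lemma 6.4 and Jensen's inequality give $\mathbb E\log A_j\le156$. So $\mathbb E\Delta(\bar x_\pi)=O(\mathrm{Ent})$.

Now consider the strongly convex case. Write $L=\log(1/\delta)$ and $\mathrm{Dev}=\mathrm{Dev}(\pi,\delta)$. Call $B_j$ *early* if $2^{j+1}\le L$, and *late* otherwise.

The early blocks have total $\pi$-weight at most $\mathrm{Dev}$. Since $\Delta\le2$, they contribute at most $2\,\mathrm{Dev}$ to $\sum_t\pi_t\Delta(x_t)$.

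A late block satisfies $a(B_j)\le\pi([2^{j+1}])/2^j\le2\,\mathrm{Dev}/L$. So Lemma 6.4 applies with $\theta_j=a(B_j)L/(100\,\mathrm{Dev})$ on late blocks and $\theta_j=0$ on early ones. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{j\text{ late}}a(B_j)\log A_j\le156\sum_ta_t+100\,\mathrm{Dev}.$$
Together with (8), this gives $\Delta(\bar x_\pi)=O(\mathrm{Ent}+\mathrm{Dev})$. ∎

## A Standard results

**Theorem A.1 (Hardy and Littlewood [9]).** For $v\in\ell_2(\mathbb Z)$, define
$$v_k^+=\sup_{r\ge1}\frac1r\sum_{i=k+1}^{k+r}|v_i|,\qquad v_k^-=\sup_{r\ge1}\frac1r\sum_{i=k-r+1}^k|v_i|.$$
Then $\|v^+\|_2\le2\|v\|_2$ and $\|v^-\|_2\le2\|v\|_2$.

We apply this to vectors extended by zeros.

## B Omitted proofs for the lower bounds

### B.1 A function independent of $T$

We prove Theorem 3.3 for $T=\infty$. By (3), the sequences given by Lemma 5.1 for different $T$ all satisfy $0\le\phi_t\le t-1$. So a diagonal subsequence converges pointwise to an infinite sequence $\phi$. Every finite partial sum of $S_k^\pm$ is at most 1 in the limit. Thus $\phi$ is regular, and it keeps the other properties in Lemma 5.1.

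The proof of Lemma 5.2 shows that $P$ is an operator on $\ell_2$ of norm less than 3. Take $b_i$ to be the $i$th column of $\Gamma^{1/2}$. Repeat Section 5.3 in $\ell_2\oplus\ell_2\oplus\mathbb R$, with a supremum in the definition of $f$.

None of the estimates depends on $T$. The gap in Claim 5.3 is uniform in $i$, and every $\ell_i$ is $\frac14$-Lipschitz. So $f=\ell_j+\frac\mu2\|\cdot\|^2$ in a neighbourhood of $p_j$, and the rest of the proof is unchanged. ∎

### B.2 Proof of Corollary 3.5

Statement 2 implies statement 1. Statement 1 implies statement 3, by Theorem 3.1 and Jensen's inequality.

Suppose statement 3 holds, with supremum $K\ge1$. Then $m_t=e^{cu_t}/K$ is admissible, and $cu_t\le(1+\log K)(1+\log^+m_t)$. Theorem 3.3 with $T=\infty$ gives statement 2. ∎

### B.3 The entropy term in Theorem 3.6

Let $m_t=a_t/(2\bar a_t)$ when $a_t>0$, and $m_t=0$ otherwise. Then $m(B_j)\le2^{j-1}$, so $m$ is admissible. Theorem 3.3 gives a noiseless, finite-dimensional instance with
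$$\Delta(\bar x_\pi)\ge c_0\sum_ta_t(1+\log^+m_t)\ge\frac{c_0}2\,\mathrm{Ent}(\pi).\tag{9}$$
This bounds both the worst-case expected error and $\mathrm{Err}(\pi,\delta)$ from below.

## C Necessity of $\log(1/\delta)$

**Proof of Theorem 3.4.** Take the instance of Theorem 3.3 and add a coordinate $y\in[0,1/4]$, starting at $y_1=0$. Add $y/4+\mu y^2/2$ to the objective. Let the noise consist of independent fair signs in the new coordinate. Both summands of the objective are $\frac12$-Lipschitz, and the domain has diameter less than 1, so this is a valid instance. The two components evolve separately, and their errors add.

Let $L=\log(1/\delta)\le1/\eta_t$ and $k=\lceil L\rceil-1$. Then $k\le t-1$ and $k\eta_t\le1$. With probability $2^{-k}>\delta$, the $k$ signs before time $t$ are all positive. Each of those steps raises $y$ by at least $\eta_t/2$ or takes it to $1/4$. So $y_t\ge k\eta_t/4$, and the total error is at least
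$$c_0\eta_t(1+\log^+m_t)+\frac{\eta_t(L-1)_+}{16}\ge\frac{c_0}2\,\eta_t(1+\log^+m_t+L).\qquad∎$$

**The deviation term in Theorem 3.6.** Let $L=\log(1/\delta)$. If $L\le3$, then $\mathrm{Dev}\le L\sum_t\pi_t/t\le3\,\mathrm{Ent}$, and (9) suffices. So assume $L>3$. Let $n$ attain the maximum in the definition of $\mathrm{Dev}$, and define $\theta>0$ and $I$ by
$$\theta^2=\frac{\min\{1,L/n\}}{32},\qquad I=\{t\le n:\ t-1\ge\theta^{-2}\}.$$
Every $t\in[n]\setminus I$ has $\theta^2\le2/t$. Hence
$$\theta^2\pi(I)\ge\mathrm{Dev}/32-2\,\mathrm{Ent}.$$
In view of (9), it remains to show that $\mathrm{Err}(\pi,\delta)\ge\theta^2\pi(I)/2$. We may assume $\pi(I)>0$.

We use the quadratic example of [10] on a different interval. Let $f(x)=x^2/2$ on $[\theta,1]$, let $x_1=1$, and let the $\hat z_t$ be independent fair signs. The point $(1-1/t)x_t+\hat z_t/t$ is at most 1, so projection never decreases it. By induction,
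$$x_{t+1}\ge\frac1t\sum_{i\le t}\hat z_i.$$

Let $Q$ be the law under which the first $n$ signs are independent with mean $4\theta<1$. For $t\in I$, Chebyshev's inequality gives
$$Q[x_t<2\theta]\le\frac1{4\theta^2(t-1)}\le\frac14.$$
Let $E$ be the event that the set $\{t\in I:x_t\ge2\theta\}$ has $\pi$-weight at least $\pi(I)/2$. Markov's inequality gives $Q[E]\ge1/2$. On $E$,
$$\Delta(\bar x_\pi)\ge\theta(\bar x_\pi-\theta)\ge\theta^2\pi(I)/2.$$

The density of $Q$ with respect to fair signs has second moment $(1+16\theta^2)^n\le e^{L/2}$. By Cauchy–Schwarz,
$$\Pr[E]\ge Q[E]^2e^{-L/2}\ge\tfrac14e^{-L/2}>\delta,$$
since $L>3$. This completes the proof of Theorem 3.6. ∎

## D Evaluating the formula

We work in the strongly convex case, with $1\le L\le T$. Every scheme in the table has $\pi([n])\le2n/T$ and $\pi([T])=1$. So $\mathrm{Dev}=\Theta(L/T)$.

Since $r\log(1/r)\le1$ for $r>0$ and $\sum_t\bar a_t=\sum_ta_t$,
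$$\mathrm{Ent}\le\sum_{t:\,a_t>0}a_t\Big(1+\log^+\frac{a_t}{\bar a_t}\Big)\le2\,\mathrm{Ent}.$$
So changing each $a_t$ by a bounded factor changes $\mathrm{Ent}$ by a bounded factor.

**Weights on $[T/2,T]$.** We may replace $a_t$ by $\pi_t/T$. Only $O(1)$ blocks are involved, each of size $\Theta(T)$. This gives $\mathrm{Ent}=\Theta((1+\log T-H)/T)$. The final iterate has $H=0$, and a uniform average of $k$ iterates has $H=\log k$.

**Uniform and linear weights.** Here $a_t/\bar a_t=\Theta(1)$ on complete blocks, and the last block contributes $O(1/T)$. So $\mathrm{Ent}=\Theta(\sum_t\pi_t/t)$, which is $\Theta(\log(eT)/T)$ and $\Theta(1/T)$ respectively.

**Exponential weights.** For $1\le r\le T$, we have $\pi_t=\Theta\big(\frac rTe^{-r(1-t/T)}\big)$.

* The blocks meeting $[T/2,T]$ carry weight $\Theta(1)$, with conditional entropy $\log(T/r)+O(1)$. They contribute $\Theta(\log(er)/T)$.
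* On earlier blocks $a_t/\bar a_t=O(r)$, so these contribute $O(r^2e^{-r/2}\log(T)/T)$.
* We always have $\mathrm{Ent}\ge\sum_t\pi_t/t=\Omega(e^{-r}\log(T)/T)$.

For large $T$, the choice $r=3\log\log T$ gives $\mathrm{Ent}=O(\log\log\log(T)/T)$. The matching lower bound follows from the first estimate when $r\ge\frac12\log\log T$, and from the third otherwise.

## References

[1] G. Beretta, T. Cesari, R. Colomboni, A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

[2] G. Beretta, T. Cesari, R. Colomboni, A. Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

[3] D. Bertsimas, D. Gamarnik, J. N. Tsitsiklis. Performance of multiclass Markovian queueing networks via piecewise linear Lyapunov functions. *Ann. Appl. Probab.* 11, 2001.

[4] T. Cesari, R. Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.

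[5] R. R. Coifman, R. Rochberg. Another characterization of BMO. *Proc. Amer. Math. Soc.* 79, 1980.

[6] F. de Feo. Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420, 2026.

[7] K. Eldowa, A. Paudice. General tail bounds for non-smooth stochastic mirror descent. *AISTATS*, 2024.

[8] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

[9] G. H. Hardy, J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.* 54, 1930.

[10] N. J. A. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019. arXiv:1812.05217.

[11] N. J. A. Harvey, C. Liaw, S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

[12] P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

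[13] F. John, L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 1961.

[14] G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

[15] S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[16] Z. Liu, Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

[17] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[18] H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.

[19] O. Shamir. Open problem: Is averaging needed for strongly convex stochastic gradient descent? *COLT*, 2012.

[20] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

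[21] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.

[22] T. Yang, Q. Lin. RSG: Beating subgradient method without smoothness and strong convexity. *J. Mach. Learn. Res.* 19, 2018.

[23] M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
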